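\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\biboptions{sort&compress}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Backstepping Stabilization for Continua of Linear Hyperbolic PDEs, with Application to Large-Scale $n+m$ Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Humaloja and Bekiaris-Liberis showed that a backstepping feedback exponentially stabilizes, in $L^2$, an ensemble of rightward transport PDEs coupled to $m$ boundary-actuated leftward PDEs with distinct speeds. We give a simpler proof under their assumptions, and find that the closed loop vanishes in finite time. The kernels come from one weighted estimate on the undivided domain. Stability comes from one integration by parts, which shows that the state at the unactuated boundary becomes zero, followed by uniqueness in the space variable. No target system, inverse transformation, or strict Lyapunov functional is needed.

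Under these assumptions the kernels are always square integrable. The original work also asserts that they are bounded and piecewise continuous. We show by example that this needs a further condition on one coupling coefficient. We give necessary and sufficient conditions, which hold in particular when that coefficient is jointly continuous. For fixed continuous parameters, we also recover the stabilization of the sampled $n+m$ systems for large $n$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

A system of $n+m$ coupled transport PDEs has $m(n+m)$ backstepping kernels, which are costly to compute when $n$ is large. Humaloja and Bekiaris-Liberis \cite{HB} therefore replace the $n$ unactuated components by a continuum. Their main theorem \cite[Thm~1]{HB} states that the backstepping law for the resulting $\infty+m$ system is exponentially stabilizing. It rests on the well-posedness of the kernel equations \cite[Thm~2]{HB}, and the law is then applied to large finite systems \cite[Thm~3]{HB}.\footnote{Statements and numbering refer to the arXiv version of \cite{HB}.}

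Their proof cuts the kernel domain along the possible discontinuities and runs successive approximations through the pieces. It then solves for the coefficients of a target system, builds a Lyapunov functional for that system, and inverts the transformation. Our purpose is to remove these steps while keeping the same system, kernel equations, and feedback.

\subsection{Literature}

The kernel equations originate in the finite-dimensional designs \cite{DVK,HDVK,HVDK}. The artificial boundary conditions and the triangular cascade, which gives finite-time stability for $n+m$ systems, are from \cite{HDVK,HVDK}. Alleaume and Krstic \cite{AK} treated the continuum with $m=1$. Both \cite{AK} and \cite{HB} obtain exponential stability from a Lyapunov functional, and we know of no proof for general $m$ other than that of \cite{HB}.

Several tools used below are known in finite dimension. Fixed-point arguments along characteristics are standard; see \cite{CN,CHOS} and the survey \cite{HO}. Our weight is a version of the function $x-(1-\epsilon)\xi$ of \cite{HDVK,HB} and of the functions $\Omega_i$ of Coron, Hu, Olive, and Shang \cite[Lem.~3.7]{CHOS}. Exchanging the roles of $t$ and $x$ is classical in controllability \cite{Rus,LR}. Auriol and Di Meglio \cite{AD} reduce a hyperbolic system to a difference equation for its boundary values by way of a target system. The embedding of $n+m$ systems by step functions, and the view of the continuum law as a perturbation of the exact one, are from \cite{HB1,HB}.

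\subsection{Contributions}

The simplification comes from two choices. First, we use the kernels only as test functions against the plant. This gives a triangular recursion for the state at $x=0$, which therefore vanishes after a finite time. The plant itself, read as an evolution in $x$, then forces the whole state to vanish. Second, we measure the kernels on the slices $\xi=\text{const}$, after replacing $x$ by a travel time. All characteristics then act by translations, whatever their speeds, and one use of Minkowski's inequality gives a contraction. The discontinuities of the kernels play no role in either step.

Theorem~\ref{thm:stab} contains \cite[Thm~1]{HB} in full and adds a finite settling time. For \cite[Thm~2]{HB} a correction is necessary. Its hypotheses allow unbounded kernels (Section~\ref{sec:ex}), and the constant $M$ in \cite[Lem.~3]{HB} is finite only if the coefficient $\boldsymbol\Theta$ is bounded. Theorem~\ref{thm:ker} gives existence and uniqueness under the original hypotheses, together with the exact conditions for boundedness and for the piecewise continuity described in \cite{HB}. Our stability proof needs neither condition. Theorem~\ref{thm:nm} recovers \cite[Thm~3]{HB}, for fixed continuous parameters and large $n$. Beyond elementary analysis, we use only the Lumer--Phillips and bounded perturbation theorems.

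\subsection{Organization}

Section~\ref{sec:stab} proves the stability theorem, using part (a) of the kernel theorem, which is proved independently in Section~\ref{sec:ker}. These two arguments form the whole proof of the main result. Section~\ref{sec:nm} treats $n+m$ systems, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:conc} concludes.

\subsection{Notation}

Let $Y$ be the disjoint union of $Y_0=[0,1]$, with Lebesgue measure, and $\{1,\dots,m\}$, with counting measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(Y)=L^2(Y_0)\times\R^m$, and $e_j$ for the unit vector at the point $j$. The state space is $E_c=L^2([0,1];H)$, and $\mathcal T=\{(x,\xi):0\le\xi\le x\le1\}$. The letter $C$ denotes a constant that may change from line to line.

\section{Stabilization of $\infty+m$ Systems}\label{sec:stab}

\subsection{The Class of Systems}

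The plant, with state $u(t,x,y)\in\R$, $\mathbf v(t,x)=(v^j)_{j=1}^m$ and input $\mathbf U=(U^j)_{j=1}^m$, is
\begin{subequations}\label{eq:plant}
\begin{align}
u_t+\lambda(x,y)u_x&=\int_0^1\sigma(x,y,\eta)u(t,x,\eta)\,d\eta+\mathbf W(x,y)\mathbf v,\\
\mathbf v_t-\mathbf M(x)\mathbf v_x&=\int_0^1\boldsymbol\Theta(x,y)u(t,x,y)\,dy+\boldsymbol\Psi(x)\mathbf v,\\
u(t,0,y)&=\mathbf Q(y)\mathbf v(t,0),\qquad \mathbf v(t,1)=\mathbf U(t).
\end{align}
\end{subequations}
Here $\mathbf M=\operatorname{diag}(\mu_j)$ and $\boldsymbol\Psi=(\psi_{i,j})$ are $m\times m$ matrices, $\boldsymbol\Theta=(\theta_j)$ is a column, and $\mathbf W=(W_j)$, $\mathbf Q=(Q_j)$ are rows.

\begin{assumption}\label{ass}
The speeds $\lambda$ and $\mu_j$ are $C^1$, with $\lambda>0$ on $[0,1]^2$ and $\mu_1(x)>\dots>\mu_m(x)>0$ on $[0,1]$. Further, $\theta_j,W_j\in C([0,1];L^2(Y_0))$, $\sigma\in C([0,1];L^2(Y_0^2))$, $Q_j\in L^2(Y_0)$, and $\boldsymbol\Psi$ is continuous with $\psi_{j,j}=0$.
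\end{assumption}

This is \cite[Assumption~1]{HB}, except that the condition $\min\mu_j>\max\mu_{j+1}$ is weakened to a pointwise one. We put $m_\lambda=\min\lambda$ and $m_\mu=\min\mu_m$.

Regard $z=(u,\mathbf v)$ as $H$-valued. Let $c(x)$ be multiplication by the signed speed, $c(x,y)=-\lambda(x,y)$ for $y\in Y_0$ and $c(x,j)=\mu_j(x)$. Let $S(x)$ be the operator on $H$ given by the right-hand sides of \eqref{eq:plant}. With $B=S^*c^{-1}$ and $q_j=(Q_j,0)+e_j$, the plant reads
\begin{equation}\label{eq:z}
z_t=cz_x+Sz,\quad\text{that is,}\quad z_x=c^{-1}z_t-B^*z;\qquad z(t,0)=\sum_{j=1}^m v^j(t,0)q_j .
\end{equation}
By Assumption~\ref{ass}, $B$ is an integral operator $(B(x)f)(y)=\langle b(x,y),f\rangle$, where $b(x,y)\in H$ and
\begin{equation}\label{eq:b}
M_B:=\sup_x\Big(\int_Y\|b(x,y)\|^2dy\Big)^{1/2}<\infty,\qquad \langle b(x,j),e_j\rangle=\frac{\psi_{j,j}(x)}{\mu_j(x)}=0 .
\end{equation}
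The signed travel times are $\phi_y(x)=\int_0^x d\zeta/c(\zeta,y)$ for $y\in Y$, and we set $\tau_j=\phi_j(1)$.

\subsection{Kernel Equations}

The equations of \cite{HB} for $\mathbf K(x,\xi,y)=(K_i)$ and $\mathbf L(x,\xi)=(L_{i,j})$, $(x,\xi)\in\mathcal T$, are
\begin{subequations}\label{eq:KL}
\begin{gather}
\mathbf M(x)\mathbf K_x-\big(\mathbf K\lambda(\xi,y)\big)_\xi=\mathbf L\boldsymbol\Theta(\xi,y)+\int_0^1\mathbf K(x,\xi,\eta)\sigma(\xi,\eta,y)\,d\eta,\\
\mathbf M(x)\mathbf L_x+\big(\mathbf L\mathbf M(\xi)\big)_\xi=\mathbf L\boldsymbol\Psi(\xi)+\int_0^1\mathbf K(x,\xi,y)\mathbf W(\xi,y)\,dy,\\
K_i(x,x,y)=-\frac{\theta_i(x,y)}{\lambda(x,y)+\mu_i(x)},\qquad L_{i,j}(x,x)=-\frac{\psi_{i,j}(x)}{\mu_i(x)-\mu_j(x)}\quad(j\ne i),\label{eq:diag}\\
\mu_j(0)L_{i,j}(x,0)=\int_0^1K_i(x,0,y)\lambda(0,y)Q_j(y)\,dy\quad(j\ge i),\qquad L_{i,j}(1,\xi)=l_{i,j}(\xi)\quad(j<i).
\end{gather}
\end{subequations}
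The artificial data $l_{i,j}$ are any fixed continuous functions that agree with \eqref{eq:diag} at $(1,1)$.

The rows of \eqref{eq:KL} do not interact. Fix $i$, let $k_i=(K_i,L_{i,1},\dots,L_{i,m})\in H$, and put
\[
s=\phi_i(x),\qquad h(s,\xi)=c(\xi)k_i(x,\xi),\qquad \delta_y=\phi_i-\phi_y .
\]
Then $\mathcal T$ becomes $\Delta=\{(s,\xi):0\le\xi\le1,\ \phi_i(\xi)\le s\le\tau_i\}$, whose side $s=\phi_i(\xi)$ we still call the diagonal. Writing $\delta'$ for multiplication by $\delta_y'(\xi)=1/\mu_i(\xi)-1/c(\xi,y)$, row $i$ of \eqref{eq:KL} becomes
\begin{subequations}\label{eq:h}
\begin{align}
Dh:=h_\xi+c^{-1}h_s&=B(\xi)h&&\text{in }\Delta,\label{eq:h1}\\
\delta' h&=Be_i&&\text{on the diagonal},\label{eq:h2}\\
\langle h,q_j\rangle&=0&&\text{on }\xi=0,\quad j\ge i,\label{eq:h3}\\
h_j&=\mu_jl_{i,j}&&\text{on }s=\tau_i,\quad j<i.\label{eq:h4}
\end{align}
\end{subequations}
Component $i$ of \eqref{eq:h2} reads $0=0$. Component $y$ of $D$ is the derivative in $\xi$ along the \emph{$y$-characteristics}, the curves on which $r=s-\phi_y(\xi)$ is constant. As in \cite{HB}, solutions are taken along characteristics. Thus $h\in L^2(\Delta;H)$ is a solution if, for almost every $(r,y)$, its component $y$ is absolutely continuous on that curve with derivative $(Bh)(y)$, and the values at the endpoints satisfy \eqref{eq:h2}--\eqref{eq:h4}.

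\subsection{Feedback Law and Stability Result}

By Theorem~\ref{thm:ker}(a) below, \eqref{eq:KL} has exactly one solution, and its traces on $x=1$ and $\xi=0$ are square integrable. The backstepping law of \cite{HB},
\begin{equation}\label{eq:U}
\mathbf U(t)=Fz(t):=\int_0^1\Big(\int_0^1\mathbf K(1,\xi,y)u(t,\xi,y)\,dy+\mathbf L(1,\xi)\mathbf v(t,\xi)\Big)d\xi,
\end{equation}
therefore defines a bounded operator $F:E_c\to\R^m$.

\begin{theorem}\label{thm:stab}
Under Assumption~\ref{ass}, the closed loop \eqref{eq:plant}, \eqref{eq:U} generates a strongly continuous semigroup on $E_c$, and every solution vanishes for
\[
t\ge T_*:=\tau_1+\dots+\tau_m+1/m_\lambda .
\]
In particular, the closed loop is exponentially stable on $E_c$.
\end{theorem}

\begin{proof}
\emph{Well-Posedness:} This step is valid for any bounded $F$. Let $Az=cz'+Sz$, defined for $z\in H^1([0,1];H)$ with $u(0)=\mathbf Q\mathbf v(0)$ and $\mathbf v(1)=Fz$. Put $\kappa=1+\sum_j\|Q_j\|_{L^2}^2$ and give $E_c$ the equivalent Hilbert norm
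\[
\|z\|_*^2=\int_0^1\big(\|\lambda^{-1/2}u\|_{L^2}^2+\kappa|\mathbf M^{-1/2}\mathbf v|^2\big)dx .
\]
For any $z\in H^1([0,1];H)$ with $u(0)=\mathbf Q\mathbf v(0)$, integration by parts gives
\begin{equation}\label{eq:energy}
2\langle cz'+Sz,z\rangle_*\le\|u(0)\|_{L^2}^2-\kappa|\mathbf v(0)|^2+\kappa|\mathbf v(1)|^2+C\|z\|_*^2\le\kappa|\mathbf v(1)|^2+C\|z\|_*^2 .
\end{equation}
Hence $A-S-C$ is dissipative for some $C$. To solve $\nu z-cz'=f$ with $\nu>0$, integrate for $\mathbf v$ from $\mathbf v(1)=a$, and then for $u$ from $u(0)=\mathbf Q\mathbf v(0)$. The result is $z=z_f+J_\nu a$, where $J_\nu a$ has components $v^j=e^{-\nu(\tau_j-\phi_j)}a_j$ and $u=e^{-\nu|\phi_y|}\mathbf Q\mathbf v(0)$. Since $\|J_\nu\|\to0$ as $\nu\to\infty$, the remaining condition $a=Fz_f+FJ_\nu a$ is solvable for large $\nu$. A dissipative operator $A_0$ on a Hilbert space with $\nu-A_0$ onto for some $\nu>0$ generates a strongly continuous semigroup, and so does any bounded perturbation of it \cite[Cor.~II.3.20, Thm~III.1.3]{EN}. Thus $A$ is a generator.

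By density it suffices to prove $z(T_*)=0$ for initial states in the domain of $A^2$. For these, $t\mapsto z(t)$ is $C^1$ with values in $H^1([0,1];H)$, so $z\in C^1([0,\infty)\times[0,1];H)$ by \eqref{eq:z}.

\emph{Vanishing at $x=0$:} Fix $i$ and let $h$ solve \eqref{eq:h}. For every $Z\in C^1([0,\tau_i]\times[0,1];H)$ we have Green's formula
\begin{equation}\label{eq:green}
\iint_\Delta\langle h,DZ+B^*Z\rangle=\int_0^1\langle c^{-1}h,Z\rangle(\tau_i,\xi)\,d\xi-\int_0^{\tau_i}\langle h,Z\rangle(s,0)\,ds+\int_0^1\langle\delta'h,Z\rangle(\phi_i(\xi),\xi)\,d\xi .
\end{equation}
Indeed, if $Z$ is a polynomial with coefficients in $H$, integrate the derivative of $hZ$ along each characteristic and then integrate over $(r,y)$. On the three sides, $|dr|$ equals $|c|^{-1}d\xi$, $ds$, and $|\delta'|d\xi$. Such polynomials are dense in $C^1$, which gives the general case.

Take $Z(s,\xi)=z(t+\tau_i-s,\xi)$ with $t\ge0$. Then $DZ=-B^*Z$ by \eqref{eq:z}, so the left side of \eqref{eq:green} is zero. The first integral on the right is $(Fz(t))_i$. In the second, \eqref{eq:z} and \eqref{eq:h3} leave only the terms with $j<i$. By \eqref{eq:h2}, the third integrand is $(B^*Z)_i=-(DZ)_i$. The diagonal is an $i$-characteristic, so this integral equals $Z_i(0,0)-Z_i(\tau_i,1)=v^i(t+\tau_i,0)-U^i(t)$. Altogether,
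\begin{equation}\label{eq:key}
v^i(t+\tau_i,0)=U^i(t)-(Fz(t))_i+\sum_{j<i}\int_0^{\tau_i}\langle h(s,0),q_j\rangle\,v^j(t+\tau_i-s,0)\,ds .
\end{equation}
The feedback cancels the first two terms on the right. By induction on $i$, we get $v^i(t,0)=0$ for $t\ge\tau_1+\dots+\tau_i$. Hence $z(t,0)=0$ for $t\ge T_0:=\tau_1+\dots+\tau_m$.

\emph{Vanishing in the Interior:} Fix $t_1>T_*+1/m_\mu$ and set
\[
N(x)=\int_{t_-(x)}^{t_+(x)}\|z(t,x)\|^2dt,\qquad t_-(x)=T_0+\frac{x}{m_\lambda},\quad t_+(x)=t_1-\frac{x}{m_\mu}.
\]
By \eqref{eq:z}, $\partial_x\|z\|^2=\partial_t\langle c^{-1}z,z\rangle-2\langle B^*z,z\rangle$. Since $-1/m_\lambda\le c^{-1}\le1/m_\mu$,
\[
N'\le\big\langle(c^{-1}-m_\mu^{-1})z,z\big\rangle\big|_{t_+}-\big\langle(c^{-1}+m_\lambda^{-1})z,z\big\rangle\big|_{t_-}+2M_BN\le2M_BN .
\]
As $N(0)=0$, we get $N\equiv0$, and so $z(T_*,\cdot)=0$. Finally, a semigroup that vanishes at $T_*$ is bounded on $[0,T_*]$ and zero afterwards, so it decays at every exponential rate.
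\end{proof}

\section{Well-Posedness of the Kernels}\label{sec:ker}

For $(x,\xi)\in\mathcal T$ and $y\in Y_0$, the $y$-characteristic of row $i$ meets the diagonal at the point $\xi_*\in[\xi,x]$ with $\int_\xi^{\xi_*}d\zeta/\lambda(\zeta,y)=\int_{\xi_*}^xd\zeta/\mu_i(\zeta)$. The regularity of the kernels is decided by the transported coefficients
\[
\hat\theta_i(x,\xi,y)=\theta_i(\xi_*,y).
\]
For $j\ge i$, let $\chi_j$ be the indicator of $\{\phi_j(\xi)\le\phi_i(x)\}$. Note that $\chi_i=1$ on $\mathcal T$.

\begin{theorem}\label{thm:ker}
Under Assumption~\ref{ass}, the following hold for each $i$.
\begin{enumerate}
\item[(a)] Row $i$ of \eqref{eq:KL} has exactly one square-integrable solution $k_i$. The $L^2$ norms of $k_i$ and of its traces on $x=1$ and $\xi=0$ are at most a constant times the $L^2$ norm of the values prescribed on $\xi=x$ and $x=1$.
\item[(b)] We have $k_i\in L^\infty(\mathcal T;H)$ if and only if $\hat\theta_i\in L^\infty(\mathcal T;L^2(Y_0))$.
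\item[(c)] There are constants $a_j$ such that $k_i-\sum_{j>i}a_j\mu_j(\xi)^{-1}\chi_je_j\in C(\mathcal T;H)$ if and only if $\hat\theta_i\in C(\mathcal T;L^2(Y_0))$. In that case the only possible discontinuities are jumps of $L_{i,j}$, $j>i$, across the curves $\phi_j(\xi)=\phi_i(x)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition in (b) holds if $\theta_i$ is bounded. The condition in (c) holds if $\theta_i$ is continuous on $[0,1]^2$. Both hold if $\lambda$ does not depend on $y$, because then $\xi_*$ does not either.
\end{remark}

The proof follows two lemmas, of which only the first is needed for (a). We begin by integrating \eqref{eq:h}. Let $Y_{\rm r}=Y_0\cup\{j:j<i\}$, so that $\delta'_y$ is bounded below by a positive constant for $y\in Y_{\rm r}$, while $\delta_j'\le0$ for $j\ge i$. Both $s$ and $s-\phi_i(\xi)$ are monotone along a characteristic, so each characteristic meets $\Delta$ in one arc. Its \emph{entry point} is the end with larger $\xi$ if $y\in Y_{\rm r}$, and the end with smaller $\xi$ otherwise. Extending the speeds as constants outside $[0,1]$, we find the $\xi$-coordinate of the entry point to be
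\begin{equation}\label{eq:entry}
\xi_*=\begin{cases}
\delta_y^{-1}(r),&y\in Y_0,\\
\min\{\delta_j^{-1}(r),\ \phi_j^{-1}(\tau_i-r)\},&y=j<i,\\
0,&y=i,\\
\max\{\delta_j^{-1}(r),\ 0\},&y=j>i.
\end{cases}
\end{equation}
It is continuous in $(s,\xi)$. Conditions \eqref{eq:h2}--\eqref{eq:h4} prescribe exactly the values at the entry points. Thus \eqref{eq:h} is equivalent to
\begin{equation}\label{eq:int}
h=h^0+Rh+Ph .
\end{equation}
Here $h^0(s,\xi,y)$ is the entry value given by \eqref{eq:h2} or \eqref{eq:h4}, and is zero where \eqref{eq:h3} applies instead. With $r=s-\phi_y(\xi)$, the operators are
\begin{align*}
(Ph)(s,\xi,y)&=\int_{\xi_*}^{\xi}\big\langle b(\zeta,y),h(r+\phi_y(\zeta),\zeta)\big\rangle\,d\zeta,\\
(Rh)(s,\xi,j)&=-\chi_j(s,\xi)\int_0^1h(s-\phi_j(\xi),0,\eta)Q_j(\eta)\,d\eta\qquad(j\ge i),
\end{align*}
and the other components of $Rh$ are zero. Since $R$ reads only the $Y_0$-components and writes only the others, $R^2=0$.

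Choose $\epsilon>0$ with $\delta_y'\ge2\epsilon$ for all $y\in Y_{\rm r}$, and let
\[
w(s,\xi)=s-\phi_i(\xi)+\epsilon\xi .
\]
For $\gamma>0$ and $p\in\{2,\infty\}$, let $X_p$ be the Banach space of Borel functions $h:\Delta\to H$ with finite norm
\[
\|h\|_p=\sup_{0\le\xi\le1}\big\|e^{-\gamma w}h(\cdot,\xi)\big\|_{L^p([\phi_i(\xi),\tau_i];H)} .
\]
Two functions are identified if they agree almost everywhere on every slice $\xi=\text{const}$.

\begin{lemma}[Weighted estimate]\label{lem:est}
The operator $P$ maps $L^p(\Delta;H)$ into $X_p$. On $X_p$ we have $\|P\|\le2M_B/(\gamma\epsilon)$ and $\|R\|\le M_Q:=\sum_j\|Q_j\|_{L^2}$.
\end{lemma}

\begin{proof}
Along a $y$-characteristic, $dw/d\xi=\epsilon-\delta_y'$. This is at most $-\epsilon$ for $y\in Y_{\rm r}$ and at least $\epsilon$ otherwise. So $w$ grows at rate at least $\epsilon$ away from the entry point. Put $g=e^{-\gamma w}\|h\|$ on $\Delta$ and $g=0$ elsewhere. Then
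\[
e^{-\gamma w(s,\xi)}|(Ph)(s,\xi,y)|\le\int_0^1e^{-\gamma\epsilon|\xi-\zeta|}\,\|b(\zeta,y)\|\,g\big(s-\phi_y(\xi)+\phi_y(\zeta),\zeta\big)\,d\zeta .
\]
Take the $L^p$ norm in $s$, which does not see the translation, and then the $L^2$ norm in $y$. For $p\in\{2,\infty\}$ the result dominates the norm taken in the opposite order. Minkowski's inequality and \eqref{eq:b} therefore give
\[
\big\|e^{-\gamma w}(Ph)(\cdot,\xi)\big\|_{L^p}\le M_B\int_0^1e^{-\gamma\epsilon|\xi-\zeta|}\,\|g(\cdot,\zeta)\|_{L^p}\,d\zeta ,
\]
which proves both claims about $P$. The bound on $R$ follows from $w(s,\xi)\ge w(s-\phi_j(\xi),0)$ and the Cauchy--Schwarz inequality.
\end{proof}

Let $X_c=C(\Delta;H)+\operatorname{span}\{\chi_je_j:j>i\}$. It is closed in $X_\infty$, being the sum of a closed subspace and a finite-dimensional one.

\begin{lemma}[Piecewise continuity is preserved]\label{lem:cont}
We have $PX_c\subset C(\Delta;H)$ and $RX_c\subset X_c$.
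\end{lemma}

\begin{proof}
Let $h\in X_c$, and fix $y$ and a point of $\Delta$. For $j\ne y$, the $y$-characteristic through this point meets the curve $s=\phi_j(\xi)$ at most once, since $\phi_j-\phi_y$ is strictly monotone. For $j=y$, the jump of $h_j$ does not enter $(Ph)_j$, by \eqref{eq:b}. Hence the integrand of $Ph$, extended by zero to $\zeta\in[0,1]$, is continuous at this point for all but finitely many $\zeta$. It is bounded by $\|b(\zeta,y)\|\sup\|h\|$. Dominated convergence, first in $\zeta$ and then in $y$, shows that $Ph$ is continuous.

Next, $(Rh)_j=\chi_jf(r)$ with $f$ continuous, and $\chi_jf(r)=f(\max\{r,0\})-f(0)+f(0)\chi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ker}]
Take $\gamma$ so large that $2M_B(1+M_Q)/(\gamma\epsilon)\le1/2$. Since $R^2=0$,
\begin{equation}\label{eq:inv}
(\Id-R-P)^{-1}=\sum_{k\ge0}\big((\Id+R)P\big)^k(\Id+R).
\end{equation}
By the lemmas, this series converges on each of $X_2$, $X_\infty$, and $X_c$, with norm at most $2(1+M_Q)$. It remains to see which of these spaces contain $h^0$.

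(a) Write $h^0(s,\xi,y)=f(r,y)$, with $f$ extended by zero to $\R\times Y$. On the diagonal and on $s=\tau_i$ we have $|dr|\le C\,d\xi$, so $\|f\|_{L^2}$ is bounded by a constant times the $L^2$ norm of the prescribed values. On each slice $dr=ds$, so $\|h^0\|_2\le\|f\|_{L^2}$. Thus \eqref{eq:int} has exactly one solution in $X_2$. Every square-integrable solution lies in $X_2$, because $Ph\in X_2$ by Lemma~\ref{lem:est} and $Rh=R(h^0+Ph)$.

The trace on $\xi=0$ is a slice of $h$. Along a characteristic, $|h|$ is at most the modulus of its entry value plus $\int|Bh|\,d\zeta$, and both are square integrable in $(r,y)$. Since $|dr|=|c|^{-1}d\xi$ on $s=\tau_i$, the trace there obeys the stated bound too.

(b), (c) The discrete components of $h^0$ always have the form required in $X_c$. For $j<i$ they are continuous, by \eqref{eq:entry} and the compatibility of $l_{i,j}$. For $j=i$ the component is zero. For $j>i$ it is $(1-\chi_j)a(\xi_*)=a(\xi_*)-a(0)\chi_j$, where $a$ is the continuous datum on the diagonal. On $Y_0$,
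\[
h^0=\frac{\lambda(\xi_*,y)}{\lambda(\xi_*,y)+\mu_i(\xi_*)}\,\hat\theta_i ,
\]
and the fraction is continuous in $(s,\xi)$ and bounded above and away from zero. So $h^0\in X_\infty$ if $\hat\theta_i$ satisfies the condition in (b), and $h^0\in X_c$ if it satisfies the condition in (c). (The slices of $h^0$ are restrictions of translates of $f$ and depend continuously on $\xi$ in $L^2$, so no slice is exceptional.) By \eqref{eq:inv}, $h$ lies in the same space.

Conversely, $h^0=h-Ph$ on $Y_0$. By the lemmas, these components are essentially bounded if $h$ is, and continuous if $h\in X_c$.
\end{proof}

\section{Stabilization of Large-Scale $n+m$ Systems}\label{sec:nm}

\subsection{Control Design and Stability Result}

Let the parameters of \eqref{eq:plant} be continuous in all their variables. Sampling them gives the $n+m$ system
\begin{subequations}\label{eq:nm}
\begin{align}
u^l_t+\lambda(x,\tfrac ln)u^l_x&=\frac1n\sum_{k=1}^n\sigma(x,\tfrac ln,\tfrac kn)u^k+\mathbf W(x,\tfrac ln)\mathbf v,\qquad l=1,\dots,n,\\
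\mathbf v_t-\mathbf M(x)\mathbf v_x&=\frac1n\sum_{k=1}^n\boldsymbol\Theta(x,\tfrac kn)u^k+\boldsymbol\Psi(x)\mathbf v,\\
u^l(t,0)&=\mathbf Q(\tfrac ln)\mathbf v(t,0),\qquad\mathbf v(t,1)=\mathbf U(t).
\end{align}
\end{subequations}
The law proposed for it in \cite{HB} uses the continuum kernels:
\begin{equation}\label{eq:Un}
\mathbf U(t)=\int_0^1\Big(\sum_{l=1}^nu^l(t,\xi)\int_{(l-1)/n}^{l/n}\mathbf K(1,\xi,y)\,dy+\mathbf L(1,\xi)\mathbf v(t,\xi)\Big)d\xi .
\end{equation}

\begin{theorem}\label{thm:nm}
Fix continuous parameters satisfying Assumption~\ref{ass}. For all sufficiently large $n$, the closed loop \eqref{eq:nm}, \eqref{eq:Un} is exponentially stable on $L^2([0,1];\R^{n+m})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:nm}}

Put $y_n=\lceil ny\rceil/n$ for $y\in Y_0$, and $y_n=y$ at the discrete points. The \emph{step system} is \eqref{eq:plant} with $y,\eta$ replaced by $y_n,\eta_n$ in the parameters. We mark its objects by a superscript $n$. The proofs of Theorems~\ref{thm:stab} and~\ref{thm:ker} apply to it, since they use only that $\lambda\ge m_\lambda$ and that $x\mapsto\lambda(x,\cdot)$ is continuous into $L^\infty$. The constants $\epsilon$, $\gamma$, $T_*$, and those in \eqref{eq:energy} can be chosen independently of $n$.

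Identify $(u^l)$ with a step function of $y$. Then \eqref{eq:nm}, \eqref{eq:Un} is the restriction to step functions of the step system with input $\mathbf U=Fz$. So it suffices to show that $F$ stabilizes the step system, whose own backstepping law is $F^n$.

\emph{Convergence of the Gains:} Both $h$ and $h^n$ lie in $X_c$, and by \eqref{eq:int},
\[
(\Id-R^n-P^n)(h^n-h)=(h^{0,n}-h^0)+(R^n-R)h+(P^n-P)h .
\]
The $y$-characteristics of the step system are the $y_n$-characteristics of \eqref{eq:plant}, and $b^n(\zeta,y)-b(\zeta,y_n)\to0$ uniformly. Hence
\[
h^{0,n}(s,\xi,y)=h^0(s,\xi,y_n),\qquad(P^nh)(s,\xi,y)=(Ph)(s,\xi,y_n)+o(1)\quad\text{uniformly}.
\]
Both $h^0$ and $Ph$ are continuous on the compact set $\Delta\times Y_0$. For $Ph$, this is the argument of Lemma~\ref{lem:cont} with $y$ as a further variable. Also $\mathbf Q^n\to\mathbf Q$ uniformly. The right side above therefore tends to zero in $X_\infty$, and by \eqref{eq:inv} so does $h^n-h$. Since these functions are piecewise continuous, their traces on $s=\tau_i$ converge as well, and $\|F^n-F\|\to0$.

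\emph{Perturbation:} Let $z$ and $\tilde z$ solve the step system from the same state $z_0$, under $F$ and $F^n$ respectively. By \eqref{eq:energy} and Gronwall's inequality, $\|\tilde z(t)\|_{E_c}\le C\|z_0\|_{E_c}$ on $[0,T_*]$. The difference $z-\tilde z$ starts at zero and has input $F(z-\tilde z)+(F-F^n)\tilde z$, so the same inequalities apply to it.\footnote{Apply them to solutions starting in the domains of the two generators, and let both initial states tend to $z_0$.} Since $\tilde z(T_*)=0$ by Theorem~\ref{thm:stab}, they give
\[
\|z(T_*)\|_{E_c}\le C\|F-F^n\|\,\|z_0\|_{E_c},
\]
with $C$ independent of $n$. For large $n$ the semigroup has norm less than one at time $T_*$, and so it is exponentially stable.\qed

\section{An Example with an Unbounded Kernel}\label{sec:ex}

Take $m=1$, $\mu_1=1$, $\lambda=1+y$, $\sigma=W_1=Q_1=\psi_{1,1}=0$, and
\[
\theta_1(x,y)=f\Big(x\,\frac{2+y}{1+y}\Big),\qquad f(r)=\big|r-\tfrac12\big|^{-1/4}.
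\]
For $x\le1/8$, the function $\theta_1$ is bounded. For $x\ge1/8$, the argument of $f$ has $y$-derivative at most $-1/32$, so $\theta_1(x,\cdot)$ is bounded in $L^3(Y_0)$, uniformly in $x$. At each $x$, the function $\theta_1(\cdot,y)$ is continuous for all but at most one $y$. Vitali's convergence theorem gives $\theta_1\in C([0,1];L^2(Y_0))$, so all hypotheses of \cite[Thm~2]{HB} hold.

The unique solution of \eqref{eq:KL} is
\[
L_{1,1}=0,\qquad K_1(x,\xi,y)=-\frac1{2+y}\,f\Big(x+\frac{\xi}{1+y}\Big).
\]
It satisfies $\|K_1(x,\xi,\cdot)\|_{L^2}\ge\frac13\big(|x-\frac12|+\xi\big)^{-1/4}$, so $K_1\notin L^\infty(\mathcal T;L^2(Y_0))$. The reason is that $\xi_*$ depends on $y$, and continuity of $\theta_1$ into $L^2$ does not control its values on a curve $x=\xi_*(y)$. Theorem~\ref{thm:stab} still applies to this system.

\section{Conclusions and Discussion}\label{sec:conc}

Under Assumption~\ref{ass}, the stability theorem of \cite{HB} follows from the weighted estimate of Lemma~\ref{lem:est}, the identity \eqref{eq:key}, and uniqueness in the space variable. The argument needs only square-integrable kernels and gives a finite settling time. The same estimate identifies when the kernels are bounded or piecewise continuous, and, for continuous parameters, it yields the large-scale result.

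We do not claim that $T_*$ is the minimal settling time, and we have not revisited the open-loop convergence result \cite[Thm~4]{HB}. The case $m\to\infty$ is outside the present argument, since $\epsilon$ depends on the gaps between the speeds $\mu_j$ and $T_*$ is a sum of $m$ travel times.

\end{document}
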